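# Sample Amplification and Cloning without Learning: The Exact Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample amplification turns $n$ independent draws from an unknown distribution into $N>n$ points that pass for independent draws. It can be easier than learning, but when learning is out of reach the known procedures add only $O(\sqrt n)$ points. In this paper, we determine how much amplification is possible with no learning at all. We construct a class that admits no nontrivial estimate at any sample size, and yet can be amplified by any factor $\beta=N/n$ with total variation error arbitrarily close to $\kappa(\beta)=(1-1/\beta)\beta^{-1/(\beta-1)}$. We prove that no such class does better, for every $n$ and $N$. In particular, doubling a dataset without learning costs exactly $1/4$, and a class that asymptotically beats this constant is PAC learnable. In addition, we solve the corresponding problem for pure quantum states at every integer factor $\beta$. The optimal fidelity of cloning without learning is $4\beta/(\beta+1)^2$, which is $8/9$ for doubling. We illustrate the mechanism with a heteroscedastic Gaussian model whose samples can be doubled in any dimension.

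## 1 Introduction

Must one learn a distribution in order to produce more data from it? Axelrod et al. (2020) formalized this question as *sample amplification*. For Gaussian means in $\mathbb R^d$ and for distributions on $d$ points, they showed that $\Theta(n/\sqrt d)$ points can be added to $n$ samples, although learning needs $n\gtrsim d$. They also noted that these results enlarge a dataset only by a sub-constant fraction. Axelrod et al. (2024) extended the theory to exponential families and product models, and Feldman et al. (2026) applied it to data-dependent probability estimation. The underlying quantity goes back to Le Cam (1974), and Mammen (1986) showed that it has order $(N-n)/n$ under dimensionality conditions. Thus amplification by a constant factor has been available for low-dimensional classes. For classes that are arbitrarily hard to learn, the largest surplus we know of has order $\sqrt n$ (Axelrod et al., 2024).

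The quantum form of the question compares cloning with learning. There the two tasks have the same order of sample complexity for general pure states (Werner, 1998) and for stabilizer states (Bansal et al., 2026). They also coincide when the number of clones tends to infinity in a fixed dimension (Bae and Acín, 2006).

These results leave open whether a constant factor can be gained without learning, and at what error. We answer both questions, through three contributions.

1. **Constant-factor amplification without learning:** We give a class on a countable domain for which every estimator, at every sample size, has worst-case total variation error $1$. The class can nevertheless be amplified from $n$ to $N$ samples with error arbitrarily close to
$$\kappa(\beta):=\max_{0\le u\le1}(u-u^\beta)=\Big(1-\frac1\beta\Big)\beta^{-1/(\beta-1)},\qquad \beta=\frac Nn$$
(Theorem 4.4). At the tolerance $1/3$ of Axelrod et al. (2020), the dataset can grow by a factor of $2.55$.

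2. **A matching converse:** No class with this property has error below $\kappa(\beta)$, for any $n$ and $N$. We identify the verifier's whole power curve, and show that $\kappa$ is a sharp asymptotic threshold below which amplification implies PAC learning (Theorem 4.5 and Corollary 4.6).

3. **Cloning without learning:** The same construction, taken in superposition, gives unlearnable pure states that can be cloned with fidelity arbitrarily close to $4\beta/(\beta+1)^2$. We prove that this is optimal for every integer $\beta$ (Theorem 4.7).

**Notation.** Throughout, $N>n\ge1$, $m=N-n$ and $\beta=N/n$. For distributions with densities $p$ and $q$, we write $\mathsf{TV}=\frac12\int|p-q|$ and $\mathsf{aff}=\int\sqrt{pq}$. These satisfy $1-\mathsf{aff}\le\mathsf{TV}\le\sqrt{1-\mathsf{aff}^2}$. We apply both to random variables through their laws. The exponential law of rate $j$ is $\mathrm{Exp}(j)$.

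## 2 Background and Preliminaries

### 2.1 Sample amplification

Let $\mathcal P$ be a class of distributions on a space $\mathcal X$. We always assume that its members have densities with respect to a $\sigma$-finite measure $\mu$ with $L^2(\mu)$ separable. An *amplifier* is a Markov kernel $T$ from $\mathcal X^n$ to $\mathcal X^N$. The optimal error is
$$\varepsilon_{\mathcal P}(n,N)=\inf_T\sup_{P\in\mathcal P}\mathsf{TV}\big(T\circ P^{\otimes n},P^{\otimes N}\big).$$
We call a draw from $P^{\otimes N}$ *real* and a draw from $T\circ P^{\otimes n}$ *amplified*. A *verifier* is a test that knows $P$, sees $N$ points, and accepts or rejects them.

### 2.2 Cloning of pure states

Let $\Psi$ be a set of unit vectors in a separable Hilbert space $\mathcal H$. A *cloner* is a quantum channel $T$ from $\mathcal H^{\otimes n}$ to $\mathcal H^{\otimes N}$. The optimal fidelity is
$$F_\Psi(n,N)=\sup_T\inf_{\psi\in\Psi}\big\langle\psi^{\otimes N},T\big((\psi\psi^*)^{\otimes n}\big)\psi^{\otimes N}\big\rangle.$$
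As in the classical problem, the entire output is compared with $N$ independent copies.

### 2.3 Guessing fidelity

We measure learning in the same way in both settings. Represent a density $p$ by the unit vector $v=\sqrt p$ in $\mathcal H=L^2(\mu)$, and a pure state by $v=\psi$. A *guesser* observes $j$ samples, or measures $j$ copies. It then outputs a classical description of a vector $g$ in the unit ball of $\mathcal H^{\otimes\ell}$. For a class $\mathcal C$ of either kind, define
$$G_{\mathcal C}(j,\ell)=\sup_{\text{guessers}}\ \inf_{v\in\mathcal C}\ \mathbb E\,|\langle g,v^{\otimes\ell}\rangle|^2.$$
By separability, we may restrict to guessers with countably many outputs.

## 3 Bags and Exponential Variables: A Common Reduction

In this section, we reduce both constructions to a comparison of two exponential random variables. The proofs are in Appendix B.

**Bag classes.** Let $K$ be a positive integer with known law $w=(w_k)$, where every $w_k$ is positive. For a distribution $Q$ on $\mathbb N^2$, let $P_Q$ be the law of a *bag*: a sequence of $K$ independent items drawn from $Q$. One sample is one bag, such as the records of one user. For a unit vector $\theta\in\ell^2$, define
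$$\psi_\theta=\bigoplus_{k\ge1}\sqrt{w_k}\,\theta^{\otimes k}\ \in\ \mathcal H:=\bigoplus_{k\ge1}(\ell^2)^{\otimes k}.$$
Let $\mathcal P_w$ consist of all $P_Q$, and let $\Psi_w$ consist of all $\psi_\theta$. Neither class can be learned.

**Lemma 3.1.** *For every $j$, we have $G_{\mathcal P_w}(j,1)=G_{\Psi_w}(j,1)=0$.*

**Pooling and re-splitting.** Let $S_j$ be a sum of $j$ independent copies of $K$. Given $n$ bags with $s$ items in total, our amplifier draws $N$ bag sizes conditioned to have sum $s$. It then cuts the pooled items into bags of those sizes. This is an instance of amplification by sufficiency (Axelrod et al., 2024). Our cloner performs the same operation coherently, in the manner of phase-covariant cloners (D'Ariano and Macchiavello, 2003).

**Lemma 3.2.** *(a) For every $Q$, the amplified and real laws are the images of the laws of $S_n$ and $S_N$ under one Markov kernel.*

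*(b) We have $F_{\Psi_w}(n,N)\ge\mathsf{aff}(S_n,S_N)^2$.*

**Choosing the bag sizes.** It remains to make $S_n$ resemble $S_N$. Sums with slowly varying tails are dominated by their largest term (Darling, 1952), and we need a total variation form of this fact. Fix $B\ge1$. Draw $U$ uniformly from $(0,1)$ and set
$$J=\lceil BU^{-3}\rceil,\qquad K\mid U\sim\mathrm{Unif}\{1,\dots,J!\}.\tag{1}$$
Let $\Gamma(\cdot\mid x)$ be the law of $K$ given $U=1-e^{-x}$.

**Proposition 3.3.** *Under (1), $\mathsf{TV}\big(S_j,\Gamma\circ\mathrm{Exp}(j)\big)\le 6/(Bj^2)$ for every $j\ge1$.*

Up to this error, the verifier must distinguish $\mathrm{Exp}(n)$ from $\mathrm{Exp}(N)$ using one observation. By the Neyman–Pearson lemma, a test that rejects $\mathrm{Exp}(N)$ with probability $\alpha$ rejects $\mathrm{Exp}(n)$ with probability at most $\alpha^{1/\beta}$. Direct integration gives
$$\mathsf{TV}\big(\mathrm{Exp}(n),\mathrm{Exp}(N)\big)=\kappa(\beta),\qquad \mathsf{aff}\big(\mathrm{Exp}(n),\mathrm{Exp}(N)\big)^2=\frac{4\beta}{(\beta+1)^2}.\tag{2}$$

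## 4 Main Results

In this section, we show that the constants in (2) are optimal among all unlearnable classes. We first state the two senses in which learning may fail. The main results are proved in Appendix A.

### 4.1 Assumptions on the class

Call a class *learnable to accuracy $\rho$* if, for some sample size, one procedure estimates every member to within $\rho$ with probability at least $2/3$. We use total variation distance for distributions and trace distance for states.

**Assumption 4.1 (Unlearnable).** There is some $\rho>0$ such that $\mathcal C$ is not learnable to accuracy $\rho$.

**Assumption 4.2 (Totally unlearnable).** For every $j$, we have $G_{\mathcal C}(j,1)=0$.

The first assumption is the negation of PAC learnability. The second is much stronger: every estimator has worst-case expected error $1$. Both give control of the guessing fidelity, as we prove in Appendix C.

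**Lemma 4.3.** *Under Assumption 4.1, $G_{\mathcal C}(j,\ell)\le4e^{-\rho^2\ell/32}$ for all $j,\ell\ge1$. Under Assumption 4.2, $G_{\mathcal C}(j,\ell)=0$ for all $j,\ell\ge1$.*

### 4.2 The limit of sample amplification

Fix $\delta\in(0,1]$, and let $w$ be the law (1) with $B=49/\delta^2$.

**Theorem 4.4.** *The class $\mathcal P_w$ is totally unlearnable, and for all $N>n\ge1$,*
$$\varepsilon_{\mathcal P_w}(n,N)\le\kappa(\beta)+\delta/n^2.$$
*Moreover, any verifier that rejects real data with probability at most $\alpha$ rejects the pooled and re-split data with probability at most $(\alpha+\delta/n^2)^{1/\beta}+\delta/n^2$.*

The converse holds for every class, with a remainder that measures how well it can be guessed.

**Theorem 4.5.** *Let $G_{\mathcal P}(n,m)<\eta<1$, and put $\Delta=\beta\eta^{1/3}\big(2+\log(1/\eta)\big)$. Then*
$$\varepsilon_{\mathcal P}(n,N)\ge\kappa(\beta)-\Delta.$$
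*Moreover, for every amplifier and every $\alpha\in(0,1)$, there are $P\in\mathcal P$ and a verifier such that*
$$\mathbb P(\text{reject real data})\le\alpha+\Delta,\qquad \mathbb P(\text{reject amplified data})\ge\alpha^{1/\beta}-\Delta.$$

**Corollary 4.6.** *(a) For all $N>n\ge1$,*
$$\inf\{\varepsilon_{\mathcal P}(n,N):\mathcal P\text{ is totally unlearnable}\}=\kappa(N/n).$$
*(b) Every class satisfying Assumption 4.1 has*
$$\liminf_{n\to\infty}\ \inf_{N>n}\ \frac{\varepsilon_{\mathcal P}(n,N)}{\kappa(N/n)}\ge1,$$
*and $\mathcal P_w$ attains equality.*

**A sharp threshold for learning.** If $\liminf_n\varepsilon_{\mathcal P}(n,2n)<1/4$, then $\mathcal P$ is PAC learnable. If the limit equals $1/4$, the class may be totally unlearnable. For one extra sample, the threshold is $(1+o(1))/(en)$. At error $1/3$, the largest asymptotic amplification factor of an unlearnable class is the root $\beta\approx2.558$ of $\kappa(\beta)=1/3$.

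**Comparison with Gaussian means.** Axelrod et al. (2024) show that the optimal error for Gaussian means in $\mathbb R^d$ is $\mathsf{TV}(\mathcal N(0,I_d/n),\mathcal N(0,I_d/N))$. For $d=2$, this equals $\kappa(\beta)$. Hence the easiest unlearnable classes are exactly as hard to amplify as a Gaussian mean in the plane. For $d=1$, the doubling error is about $0.166$, so learnable classes do cross the threshold.

**Why the exponent $\beta$ appears.** The verifier thresholds a likelihood ratio against a Bayes mixture, as in information-spectrum converses (Verdú and Han, 1994). Suppose that the ratio for $n$ samples is small with probability $u$. An amplifier can rarely increase it by much. For real data from an unlearnable class, the ratio for all $N$ points is typically far above the ratio for any given window of $n$ points. It is therefore small only if essentially all windows have a small ratio, which has probability at most about $u^\beta$.

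### 4.3 The limit of cloning

**Theorem 4.7.** *(a) The family $\Psi_w$ is totally unlearnable, and for all $N>n\ge1$,*
$$\sqrt{1-F_{\Psi_w}(n,N)}\le\frac{N-n}{N+n}+\frac\delta n.$$
*(b) For each integer $\beta\ge2$, there is a constant $C_\beta$ such that every family $\Psi$ and every $n$ satisfy*
$$F_\Psi(n,\beta n)\le\frac{4\beta}{(\beta+1)^2}+C_\beta\,G_\Psi(n,n)^{1/(\beta+5)}.$$
*(c) For every $n$ and every integer $\beta\ge2$, the supremum of $F_\Psi(n,\beta n)$ over totally unlearnable families is $4\beta/(\beta+1)^2$. Under Assumption 4.1, $\limsup_nF_\Psi(n,\beta n)\le4\beta/(\beta+1)^2$.*

**One copy into two.** A single copy of a totally unlearnable state can be turned into two copies with joint fidelity arbitrarily close to $8/9$. Conversely, fidelity $8/9+\gamma$ implies that one measurement yields a classical guess of fidelity $\Omega(\gamma^7)$, whatever the dimension. Nehoran and Zhandry (2024) separated cloning from classical transmission computationally, relative to a quantum oracle. Our separation concerns approximate cloning and is unconditional.

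**Remark 1.** At non-integer ratios, we obtain the correct order. For $\beta>2$, discard outputs and apply (c) with $\lfloor\beta\rfloor$. For $m<n$, use that $\sqrt{1-\text{fidelity}}$ is a metric that contracts under channels (Gilchrist et al., 2005). Applying a cloner $\lceil n/m\rceil$ times, each time to $n$ of the copies, produces at least $2n$ copies. So every totally unlearnable family has
$$\sqrt{1-F_\Psi(n,n+m)}\ge\frac1{3\lceil n/m\rceil}\ge\frac m{6n},$$
which matches (a) up to a constant factor.

## 5 An Example with Gaussian Noise

The bags in (1) are very large, but the effect also occurs in a familiar model. Let a sample be $(\sigma,X)$, where $\sigma\sim\mathrm{Unif}(0,1)$ and $X\mid\sigma\sim\mathcal N(\theta,\sigma^2I_d)$. The mean $\theta\in\mathbb R^d$ is unknown.

**The amplifier.** Put $\tau_i=\sigma_i^{-2}$, $S_n=\sum_{i\le n}\tau_i$ and $\bar X=\sum_i\tau_iX_i/S_n$. Draw $N$ new precisions $\tau'_i$ from their joint law conditioned on having sum $S_n$. If $S_n\le N$, return a fixed output instead. With independent standard Gaussian vectors $Z_i$, output
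$$\sigma_i'=(\tau_i')^{-1/2},\qquad X_i'=\bar X+\sigma_i'Z_i-\frac1{S_n}\sum_{k\le N}\tau_k'\sigma_k'Z_k.$$
Gaussian residuals are independent of their precision-weighted mean. Hence, given the precisions, the $X_i'$ are independent with laws $\mathcal N(\theta,\sigma_i'^2I_d)$. The error is therefore at most $\mathsf{TV}(S_n,S_N)$, for every $d$.

**The error.** We have $\mathbb P(\tau>s)=s^{-1/2}$ for $s\ge1$. So $S_n/n^2$ converges in law to the stable variable $c/Z^2$, where $Z\sim\mathcal N(0,1)$ and $c>0$. When summands have a bounded density, convergence to a stable law also holds for densities (Ibragimov and Linnik, 1971, Section 4.3), and hence in total variation. Thus
$$\mathsf{TV}(S_n,S_{2n})\to\mathsf{TV}\big(\mathcal N(0,1),\mathcal N(0,4)\big)\approx0.323<1/3.$$
Once $n$ exceeds an absolute constant, the dataset can be doubled with error below $1/3$ in every dimension. With a fixed noise level, only $\Theta(n/\sqrt d)$ points can be added.

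## 6 Conclusions

A dataset can be enlarged by a constant factor even when its distribution cannot be estimated at all. The optimal error is that of distinguishing two exponential variables with rates $n$ and $N$. The same pair determines the optimal fidelity of cloning unlearnable pure states by an integer factor.

**Limitations.** We have not determined the exact cloning constant at non-integer ratios, and our converses do not cover noncommuting mixed states. The results are information-theoretic, and the verifiers need not be efficient. Our amplifiers also rewrite their input, so the output need not contain the original samples.

# Appendix

The appendix has three parts.

1. Appendix A proves the main results of Section 4.
2. Appendix B proves the statements about bags in Section 3.
3. Appendix C proves a minimax lemma and Lemma 4.3.

## A Proofs of the main results

### A.1 Proof of Theorem 4.4

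Total unlearnability is Lemma 3.1. Fix $Q$. By Lemma 3.2(a) and Proposition 3.3, the amplified and real laws are each within $6/(Bn^2)\le\delta/(2n^2)$ of the images of $\mathrm{Exp}(n)$ and $\mathrm{Exp}(N)$ under a common kernel. The error bound follows from data processing and (2). The bound on verifiers follows from the Neyman–Pearson bound stated before (2). ∎

### A.2 Proof of Theorem 4.5

We use the following inequality of Finner (1992). Let $X_1,\dots,X_N$ be independent, and let each index belong to exactly $n$ of the sets $I_1,\dots,I_N$. If $f_i\ge0$ depends only on $X_{I_i}$, then
$$\mathbb E\prod_if_i^{1/n}\le\prod_i(\mathbb Ef_i)^{1/n}.\tag{3}$$

**Step 1: The verifier.** By Lemma C.1, there is a prior $\pi$, with positive weights on finitely many members $P_\theta$, under which every $n$-sample guesser satisfies
$$\mathbb E\big\langle g,\sqrt{p_\theta}^{\,\otimes m}\big\rangle^2\le\eta.\tag{4}$$
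Define
$$\bar p_j=\sum_\theta\pi_\theta p_\theta^{\otimes j},\qquad L_j(\theta;x)=\frac{p_\theta^{\otimes j}(x)}{\bar p_j(x)},$$
with $L_j=0$ where $\bar p_j=0$. The function $L_j$ is symmetric in the samples and is positive almost surely under $P_\theta^{\otimes j}$. Also, $\sum_\theta\pi_\theta L_j(\theta;x)\le1$ for every $x$.

Put $u=\alpha^{1/\beta}$ and $D=\eta^{-1/3}$. For each $\theta$, choose a quantile $t_\theta>0$ such that
$$\mathbb P_\theta(L_n<t_\theta)\le u\le\mathbb P_\theta(L_n\le t_\theta).$$
The verifier for $P_\theta$ rejects $y$ when $L_N(\theta;y)<Dt_\theta$.

**Step 2: Amplified data.** Let $X\sim P_\theta^{\otimes n}$ and $Y\sim T(\cdot\mid X)$. Averaging over $\theta\sim\pi$ gives
$$\mathbb E\frac{L_N(\theta;Y)}{L_n(\theta;X)}\le\int\bar p_n(x)\int\sum_\theta\pi_\theta L_N(\theta;y)\,T(dy\mid x)\,\mu^{\otimes n}(dx)\le1.$$
Define
$$e_1(\theta)=\mathbb P_\theta\big(L_n(\theta;X)\le t_\theta,\ L_N(\theta;Y)\ge Dt_\theta\big).$$
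The choice of $t_\theta$ and Markov's inequality yield
$$\mathbb P_\theta(\text{reject }Y)\ge u-e_1(\theta),\qquad \mathbb E_\pi e_1\le1/D=\eta^{1/3}.\tag{5}$$

**Step 3: Real data increase the ratio.** Now let $X\sim P_\theta^{\otimes N}$. Let $\hat p=\bar p_N(X_{1:n},\cdot)/\bar p_n(X_{1:n})$ be the predictive density of the last $m$ points. Integrating out those points, and applying (4) to $g=\sqrt{\hat p}$, gives
$$\mathbb E\sqrt{\frac{L_n(\theta;X_{1:n})}{L_N(\theta;X)}}=\mathbb E\int\sqrt{\hat p\,p_\theta^{\otimes m}}\le\sqrt\eta.$$
Let $E$ be the event that the verifier rejects $X$. By Markov's inequality and symmetry, every set $I$ of $n$ indices satisfies
$$\mathbb E_\pi\mathbb P_\theta\big(E,\ L_n(\theta;X_I)\ge t_\theta\big)\le\sqrt{D\eta}=\eta^{1/3}.\tag{6}$$

**Step 4: Combining the windows.** Take the cyclic windows $I_i=\{i,\dots,i+n-1\}$ modulo $N$, and set
$$W=\frac1n\sum_{i=1}^N\mathbf 1\{L_n(\theta;X_{I_i})\ge t_\theta\},\qquad\lambda=\log D.$$
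For fixed $\theta$, inequality (3) gives
$$\mathbb E_\theta e^{-\lambda W}\le\big(u+(1-u)e^{-\lambda}\big)^\beta\le u^\beta+\beta\eta^{1/3}.$$
Since $1\le e^{-x}+x$, we have $\mathbf 1_E\le e^{-\lambda W}+\lambda W\mathbf 1_E$. Therefore
$$\mathbb P_\theta(E)\le u^\beta+e_2(\theta),\qquad e_2(\theta):=\beta\eta^{1/3}+\lambda\,\mathbb E_\theta[W\mathbf 1_E].\tag{7}$$
Summing (6) over the windows shows that $\mathbb E_\pi e_2\le\beta\eta^{1/3}(1+\lambda)$.

**Step 5: Choosing the distribution.** The functions $e_1$ and $e_2$ are nonnegative, and $\mathbb E_\pi(e_1+e_2)\le\Delta$. So some $\theta$ has $e_1(\theta)+e_2(\theta)\le\Delta$. For this $\theta$, (5) and (7) give the stated rejection probabilities. Their difference is at least $u-u^\beta-\Delta$. Maximizing over $u$ gives the bound on $\varepsilon_{\mathcal P}$. ∎

### A.3 Proof of Corollary 4.6

For (a), use Lemma 4.3 to let $\eta\downarrow0$ in Theorem 4.5, and let $\delta\downarrow0$ in Theorem 4.4.

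For (b), write $\varepsilon=\varepsilon_{\mathcal P}$. Discarding outputs shows that $\varepsilon(n,N)$ is nondecreasing in $N$. Applying an amplifier repeatedly to $n$ of the available points shows that $\varepsilon(n,n+jm)\le j\,\varepsilon(n,n+m)$. We also have
$$\frac ae\Big(1-\frac a2\Big)\le\kappa(1+a)\le\frac ae.\tag{8}$$
The lower bound takes $u=1/e$. The upper bound uses $u(1-u^a)\le au\log(1/u)$.

Fix $\gamma\in(0,1/2)$ and consider three ranges of $m$.

- If $\gamma n\le m\le\lceil n/\gamma\rceil$, Lemma 4.3 makes $\Delta$ tend to zero uniformly. So $\varepsilon(n,N)\ge(1-o(1))\kappa(\beta)$.
- If $m>\lceil n/\gamma\rceil$, monotonicity gives $\varepsilon(n,N)\ge\kappa(1+1/\gamma)-o(1)$, while $\kappa(\beta)\le1$.
- If $m<\gamma n$, take $j=\lceil\gamma n/m\rceil$, so that $jm/n\in[\gamma,2\gamma]$. The first case and (8) give
$$\varepsilon(n,N)\ge\frac{1-o(1)}j\,\kappa\Big(1+\frac{jm}n\Big)\ge(1-o(1))(1-\gamma)\,\kappa(\beta).$$

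Let $n\to\infty$ and then $\gamma\downarrow0$, noting that $\kappa(1+1/\gamma)\to1$. Equality for $\mathcal P_w$ follows from Theorem 4.4. ∎

### A.4 Proof of Theorem 4.7

For (a), total unlearnability is Lemma 3.1. The quantity $\sqrt{1-\mathsf{aff}^2}$ is a metric, contracts under kernels, and is at most $\sqrt{2\,\mathsf{TV}}$. Lemma 3.2(b), Proposition 3.3 and (2) therefore give
$$\sqrt{1-F_{\Psi_w}(n,N)}\le\frac{\beta-1}{\beta+1}+2\sqrt{\frac{12}{Bn^2}}\le\frac{N-n}{N+n}+\frac\delta n.$$
Part (c) follows from (a), (b) and Lemma 4.3. It remains to prove (b).

**Notational conventions.** We may assume that $G_\Psi(n,n)<1$. Fix $\eta\in(G_\Psi(n,n),1)$. Write $\phi=\psi^{\otimes n}$ and $\Phi=\phi^{\otimes\beta}$. Lemma C.1 gives a finitely supported prior under which every guess $g$ obtained by measuring $\phi$ has $\mathbb E|\langle g,\phi\rangle|^2\le\eta$. All states below lie in the support of this prior, and $\pi_\phi$ denotes its weights.

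Put $R=\mathbb E\phi\phi^*$ and $R'=\mathbb E\Phi\Phi^*$. For integers $a\ge0$, let $\Pi_a$ and $\Pi'_a$ be their spectral projections onto $(e^{-a-1},e^{-a}]$. We call $a$ the *level*, and write $\Pi_{\le z}=\sum_{a\le z}\Pi_a$, and similarly for other ranges. Then $\phi=\sum_a\Pi_a\phi$, and
$$\Pi_{\le z}\preceq e^{z+1}R,\qquad e^a\,\Pi_aR\,\Pi_a\preceq\Pi_a.\tag{9}$$
The same statements hold for $\Phi$, $\Pi'$ and $R'$. Fix an integer $A\ge0$.

**Step 1: Real copies have a high level.** We claim that there is $D_1=D_1(\phi)\ge0$, with $\mathbb ED_1\le5\beta e^{A/2}\sqrt\eta$, such that
$$\|\Pi'_{\le z+A}\Phi\|\le\|\Pi_{<z}\phi\|^\beta+D_1\quad\text{for all integers }z\ge0.\tag{10}$$
Let $x=\Pi_{<z}\phi$. Telescoping gives
$$\Phi=x^{\otimes\beta}+\sum_{i=1}^\beta\sum_{r\ge0}\xi_{i,r},\qquad \xi_{i,r}=x^{\otimes(i-1)}\otimes\Pi_{z+r}\phi\otimes\phi^{\otimes(\beta-i)}.$$
Consider the operators
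$$M_{a,\chi}=\pi_\chi e^a\,\Pi_a\chi\chi^*\Pi_a,$$
where $\chi$ ranges over the support of the prior. This is a level-by-level form of the pretty good measurement (Hausladen and Wootters, 1994). By (9), the operators sum to at most the identity. We complete the measurement with an outcome whose guess is $0$.

For each pair $(i,r)$, define a guesser as follows. On outcome $(a,\chi)$, it returns $g=\chi$ if $i=1$, and $g=\Pi_{<a-r}\chi$ if $i\ge2$. Its score at $\phi$ is
$$W_{i,r}(\phi)=\sum_{a,\chi}\pi_\chi e^a|\langle\chi,\Pi_a\phi\rangle|^2\,|\langle g,\phi\rangle|^2.$$
This score does not depend on $z$, and $\mathbb EW_{i,r}\le\eta$.

The vector $\xi_{i,r}$ has a tensor factor $\phi$ if $i=1$, and a tensor factor $x$ if $i\ge2$. The inner product of $\chi$ with this factor equals $\langle g,\phi\rangle$ at the outcome $a=z+r$. We keep this factor and $\Pi_{z+r}\phi$, and bound the other inner products by $1$. By (9),
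$$\|\Pi'_{\le z+A}\xi_{i,r}\|^2\le e^{z+A+1}\sum_\chi\pi_\chi|\langle\chi^{\otimes\beta},\xi_{i,r}\rangle|^2\le e^{A+1-r}\,W_{i,r}(\phi).$$
Thus (10) holds with $D_1=\sum_{i,r}e^{(A+1-r)/2}\sqrt{W_{i,r}}$. The bound on $\mathbb ED_1$ follows from $\sqrt e/(1-e^{-1/2})<5$.

**Step 2: A channel cannot raise the level.** Let $T$ be any cloner and let $V$ be a Stinespring isometry for it. Define $b(y,x)=(y^*\otimes I)Vx$, so that $\|b(y,x)\|^2=\langle y,T(xx^*)y\rangle$. Put
$$H(\phi)^2=\sum_ae^a\langle\Pi'_a\Phi,T(R)\Pi'_a\Phi\rangle.$$
By (9), $\mathbb EH^2\le\sum_a\operatorname{tr}(T(R)\Pi_a')\le1$.

For $x=\Pi_{\le z}\phi$, we have $xx^*\preceq e^{z+1}R$. Hence $\|b(\Pi_a'\Phi,x)\|\le e^{(z+1-a)/2}H$. Let $y$ be the sum of the vectors $\Pi'_a\Phi$ over any set of levels $a>z+A$. Summing the geometric series gives
$$\|b(y,\Pi_{\le z}\phi)\|\le D_2:=3e^{-A/2}H,\qquad\mathbb ED_2\le3e^{-A/2}.\tag{11}$$

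**Step 3: Grouping the levels.** Fix $\phi$ and an integer $q\ge2$, and put $u_i=i/q$. For $1\le i<q$, let $z_i$ be the least integer with $\|\Pi_{\le z_i}\phi\|^2\ge u_i$. Set $z_0=-\infty$ and $z_q=\infty$. The vectors
$$y_j=\sum_{z_{j-1}+A<a\le z_j+A}\Pi'_a\Phi,\qquad1\le j\le q,$$
are orthogonal and sum to $\Phi$. Since $\|\Pi_{<z_i}\phi\|^2<u_i$, inequality (10) gives
$$\sum_{j\le i}\|y_j\|^2\le\min\{1,(u_i^{\beta/2}+D_1)^2\}\le u_i^\beta+3D_1,\qquad 1\le i<q.\tag{12}$$
Let $s_j=(\|b(y_j,\phi)\|-D_2)_+$ and $f_j=s_j^2/\|y_j\|^2$, with $f_j=0$ if $y_j=0$. By (11), $s_j\le\|b(y_j,\Pi_{>z_i}\phi)\|$ whenever $j>i$. Bessel's inequality then yields
$$\sum_{j>i}f_j\le\|\Pi_{>z_i}\phi\|^2\le1-u_i,\qquad0\le i<q.\tag{13}$$

**Step 4: Bounding the fidelity.** Take the increasing weights $c_j=u_j^{(\beta-1)/2}$. Summation by parts in (13) gives
$$\sum_jc_jf_j\le\frac1q\sum_jc_j\le\frac2{\beta+1}+\frac1q.$$
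Summation by parts in (12) gives
$$\sum_j\frac{\|y_j\|^2}{c_j}\le\sum_j\frac{u_j^\beta-u_{j-1}^\beta}{c_j}+\frac{3D_1}{c_1}\le\frac{2\beta}{\beta+1}+3D_1q^{(\beta-1)/2}.$$
In the last step, we bounded the sum by $\int_0^1\beta u^{(\beta-1)/2}\,du$.

The square root of the fidelity at $\phi$ is
$$\|b(\Phi,\phi)\|\le qD_2+\sum_j\sqrt{f_j}\,\|y_j\|.$$
Apply Cauchy–Schwarz with the weights $c_j$, and average over the prior using Jensen's inequality. Since $T$ was arbitrary,
$$\sqrt{F_\Psi(n,\beta n)}\le3qe^{-A/2}+\Big(\frac2{\beta+1}+\frac1q\Big)^{1/2}\Big(\frac{2\beta}{\beta+1}+15\beta q^{(\beta-1)/2}e^{A/2}\sqrt\eta\Big)^{1/2}.$$
Choose $q=\lceil\eta^{-1/(\beta+5)}\rceil$ and $A=\lceil4\log q\rceil$. Each of the three error terms is then $O_\beta(1/q)$. Squaring and letting $\eta\downarrow G_\Psi(n,n)$ proves (b). ∎

## B Proofs for the bag classes

### B.1 Proof of Lemma 3.1

For a random vector $v$ in the unit ball, an independent copy $v'$, and a fixed $g$ with $\|g\|\le1$, we have
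$$\mathbb E|\langle g,v\rangle|^2\le\|\mathbb Evv^*\|_{\rm HS}=\big(\mathbb E|\langle v,v'\rangle|^2\big)^{1/2}.\tag{14}$$
In each setting, we exhibit priors under which the best average score tends to zero.

**Distributions.** Let $f:[d]\to[d]$ be uniformly random, and let $Q_f$ be uniform on its graph. Given $j$ bags, $f$ is known at no more than $S_j$ arguments. Its other values remain independent and uniform. Since $K\ge1$,
$$\mathsf{aff}(P_{Q_f},P_{Q_{f'}})\le\mathsf{aff}(Q_f,Q_{f'})=\frac{|\{i:f(i)=f'(i)\}|}d.$$
Apply (14) under the posterior and average over the data. Every guesser has average score at most $(\mathbb E\min\{S_j/d,1\}+1/d)^{1/2}$. This tends to zero as $d\to\infty$.

**Pure states.** Let $\theta$ be uniform on $\{\pm d^{-1/2}\}^d$. Consider a measurement $(M_i)$ with guesses $g_i$. Its score is the expectation of $\sum_iM_i\otimes g_ig_i^*$ in the state $\psi_\theta^{\otimes(j+1)}$. This operator lies between $0$ and $I$.

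Let $\tilde\psi_\theta$ retain only the components with $k\le k_0$. Replacing $\psi_\theta$ by $\tilde\psi_\theta$ changes the score by at most $2\sqrt{(j+1)\mathbb P(K>k_0)}$.

Bonami's (1970) inequality states that a real polynomial $h$ of degree at most $r$ in independent signs satisfies $(\mathbb Eh^4)^{1/2}\le3^r\,\mathbb Eh^2$. By Minkowski's inequality, the same holds for norms of Hilbert-valued polynomials. Combining this with Cauchy–Schwarz, the truncated average score is at most
$$3^{(j+1)k_0}\sum_i\mathbb E\|M_i^{1/2}\tilde\psi_\theta^{\otimes j}\|^2\ \mathbb E|\langle g_i,\tilde\psi_\theta\rangle|^2\le3^{(j+1)k_0}d^{-1/2}.$$
Here we used (14) and $|\langle\tilde\psi_\theta,\tilde\psi_{\theta'}\rangle|\le|\langle\theta,\theta'\rangle|$. Let $d\to\infty$ and then $k_0\to\infty$. ∎

### B.2 Proof of Lemma 3.2

For (a), condition on $S_n=s$. The pooled items have law $Q^{\otimes s}$. If $s\ge N$, the output therefore has exactly the law of $N$ real bags conditioned on $S_N=s$. If $s<N$, the amplifier returns a fixed output; these values have probability zero under the law of $S_N$. This defines the common kernel.

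For (b), define $V_j:\mathcal H\to\mathcal H^{\otimes j}$ as follows. For $x\in(\ell^2)^{\otimes s}$ with $s\ge j$, let
$$V_jx=\bigoplus_{k_1+\dots+k_j=s}\sqrt{\frac{w_{k_1}\cdots w_{k_j}}{\mathbb P(S_j=s)}}\ x,$$
where each summand regards $x$ as an element of $(\ell^2)^{\otimes k_1}\otimes\dots\otimes(\ell^2)^{\otimes k_j}$. Let $V_j$ vanish on the components with $s<j$. Then $V_j$ is a partial isometry that does not depend on $\theta$, and
$$V_j^*\psi_\theta^{\otimes j}=\bigoplus_s\sqrt{\mathbb P(S_j=s)}\ \theta^{\otimes s}.$$
The contraction $V_NV_n^*$ can be completed to a channel that has it as a Kraus operator. The fidelity of this channel is at least
$$|\langle V_N^*\psi_\theta^{\otimes N},V_n^*\psi_\theta^{\otimes n}\rangle|^2=\mathsf{aff}(S_n,S_N)^2.\qquad∎$$

### B.3 Proof of Proposition 3.3

Generate $j$ sizes by (1), and let $U_{(1)}<U_{(2)}<\cdots$ be the ordered uniforms. Let $J_*$ and $K_*$ be the variables attached to $U_{(1)}$. Since $-\log(1-U_{(1)})\sim\mathrm{Exp}(j)$, the law of $K_*$ is $\Gamma\circ\mathrm{Exp}(j)$. This settles $j=1$, so assume $j\ge2$.

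Suppose that a second sample also has $J=J_*$. Then $B(U_{(1)}^{-3}-U_{(2)}^{-3})<1$, which implies $1-U_{(1)}/U_{(2)}<U_{(2)}^3/B$. The ratio $U_{(1)}/U_{(2)}$ is uniform and independent of $U_{(2)}$. So this event has probability at most $\mathbb EU_{(2)}^3/B$.

Otherwise, the other sizes sum to at most $(j-1)(J_*-1)!$. Given those sizes and all the uniforms, $K_*$ is uniform on $J_*!$ consecutive integers. Adding the other sizes changes its law by at most $(j-1)/J_*\le(j-1)U_{(1)}^3/B$ in total variation. The third moments of the two order statistics now give
$$\mathsf{TV}(S_j,K_*)\le\frac{24+6(j-1)}{B(j+1)(j+2)(j+3)}=\frac6{B(j+1)(j+2)}.\qquad∎$$

## C Auxiliary results

### C.1 Least favorable priors

The following is the classical Wald–Le Cam compactness argument, which covers both settings.

**Lemma C.1.** *If $G_{\mathcal C}(j,\ell)<\eta$, there is a finitely supported prior under which every guesser has average score at most $\eta$.*

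*Proof.* The unit ball $\mathbb B$ of $\mathcal H^{\otimes\ell}$ is compact and metrizable in the weak topology. Each function $g\mapsto|\langle g,v^{\otimes\ell}\rangle|^2$ is continuous on it. Guessers correspond to positive unital maps from $C(\mathbb B)$ into $L^\infty(\mu^{\otimes j})$, or into the bounded operators on $\mathcal H^{\otimes j}$. These maps form a convex set that is compact under pointwise weak-$*$ convergence. The score at each $v$ is affine and continuous on this set.

Suppose that every finitely supported prior admits an average score above $\eta$. By the finite-dimensional minimax theorem, every finite subclass has a guesser scoring at least $\eta$ on all its members. By compactness, one guesser does so on all of $\mathcal C$. This contradicts $G_{\mathcal C}(j,\ell)<\eta$. ∎

### C.2 Proof of Lemma 4.3

**Under Assumption 4.2.** Write a guess in Schmidt form, $g=\sum_is_i\,x_i\otimes y_i$ with $x_i\in\mathcal H$. Then $|\langle g,v^{\otimes\ell}\rangle|^2\le\sum_is_i^2|\langle x_i,v\rangle|^2$. Returning $x_i$ with probability $s_i^2$, and $0$ otherwise, shows that $G_{\mathcal C}(j,\ell)\le G_{\mathcal C}(j,1)=0$.

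**Under Assumption 4.1.** Let $0<\eta<G_{\mathcal C}(j,\ell)$. Some guesser then satisfies $|\langle g,v^{\otimes\ell}\rangle|^2\ge\eta/2$ with probability at least $\eta/2$, for every $v\in\mathcal C$. Given $g$, choose a maximal list $v_1,\dots,v_L\in\mathcal C$ such that
$$|\langle g,v_i^{\otimes\ell}\rangle|^2\ge\eta/2,\qquad|\langle v_i,v_k\rangle|^\ell\le\eta/4\quad(i\ne k).$$
The Gram matrix of the vectors $v_i^{\otimes\ell}$ has norm at most $1+L\eta/4$. Thus $L\eta/2\le1+L\eta/4$, and so $L\le4/\eta$.

When the guess succeeds, maximality gives an index $i$ with $|\langle v,v_i\rangle|^\ell>\eta/4$. The total variation or trace distance from that member to the truth is at most
$$\sqrt{1-|\langle v,v_i\rangle|^2}\le\rho_0:=\sqrt{2\log(4/\eta)/\ell}.$$
Repeat the procedure $\lceil6/\eta\rceil$ times. With probability at least $1-e^{-3}$, the combined list contains such a member.

We now select from this bounded list using fresh data. For distributions, the minimum-distance estimate has error at most three times the best error in the list, plus twice the largest empirical deviation on the sets $\{p_i>p_k\}$ (Devroye and Lugosi, 2001, Chapter 6). For states, we estimate each fidelity by measuring the corresponding projector and choose the largest. In either case, a sample size depending only on $\eta$ and $\ell$ gives error at most $4\rho_0$ with probability at least $0.9$.

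The class is therefore learnable to accuracy $4\rho_0$, so Assumption 4.1 forces $4\rho_0>\rho$. This rearranges to $\eta<4e^{-\rho^2\ell/32}$. Letting $\eta\uparrow G_{\mathcal C}(j,\ell)$ completes the proof. ∎
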